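\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\titleformat{\section}{\centering\large\bfseries}{\S\arabic{section}}{1em}{}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ls}{\underline{\sigma}}
\newcommand{\us}{\bar{\sigma}}

\begin{document}

\begin{center}
{\Large\bf On a first-passage proof of the Lyapunov criterion for exponential stability under G-Brownian motion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Consider a scalar stochastic differential equation with Lipschitz coefficients, driven by G-Brownian motion. Fei and Fei proved that a function $V$ with $|x|^p\le V$ and $LV\le-\lambda V$ bounds the Lyapunov exponent of a nonvanishing solution by $-\lambda/p$ quasi surely. We prove this with It\^o's formula, one stopping time and one expectation. The proof needs no localizing sequence, supermartingale theory or Borel--Cantelli argument. It allows the solution to vanish and gives a sharp capacity bound for the constant in the decay estimate. With one localization added, it yields their four other stability criteria, three of them under fewer hypotheses, and their instability criterion for positive $V$.

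\medskip
\noindent{\bf Key words:} G-Brownian motion; quasi sure exponential stability; G-Lyapunov function; first passage time.

\section{Introduction}

When the volatility of a noise is known only to lie in an interval, the system it drives is described by a whole family of probability measures. Peng's G-expectation and G-Brownian motion \cite{P} provide a calculus for this situation. The corresponding stochastic differential equations (G-SDEs) are well posed under Lipschitz conditions \cite{G,P}. One then wants conditions under which the solution decays quasi surely (q.s.), that is, almost surely under every measure of the family.

For classical It\^o equations, the Lyapunov method is developed in Kushner \cite{K} and Khasminskii \cite{Kh}. One shows that a Lyapunov function of the solution is a supermartingale, and applies a maximal inequality or a convergence theorem. Mao \cite{M} obtains pathwise exponential rates from the exponential martingale inequality and the Borel--Cantelli lemma.

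Fei and Fei \cite{FF} carried the latter method over to scalar G-SDEs with Lipschitz coefficients. Their basic result, which we take as the main theorem, is \cite[Theorem 3.3]{FF}. It says that if the solution $X$ does not reach zero, and $V\in C^{2,1}$ satisfies $|x|^p\le V$ and $LV\le-\lambda V$ with $p,\lambda>0$, then $\limsup_{t\to\infty}t^{-1}\log|X(t)|\le-\lambda/p$ q.s. Here $L$ is the generator defined in Section 3. Li, Lin and Lin \cite{LLL} later approached quasi sure stability through moments, using two-sided bounds on $V$ and linear growth. The shortest derivation we know in the G-framework is to apply Corollary V.15 of Peng, Zhou, Lin and Mao \cite{PZLM} to $e^{\lambda t}V$. That corollary treats continuous, locally Lipschitz coefficients in any dimension and already allows $X$ to vanish. It rests on the semimartingale convergence theorem.

We prove the main theorem without any such result. We stop when $e^{\lambda(t-t_0)}V(X(t),t)$ first reaches a level $R$. Until then $X$ is bounded, so the stochastic integral in It\^o's formula has mean zero. Taking the expectation shows that high levels are unlikely ever to be reached, and this is the theorem.

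The ingredients are classical. The argument is Khasminskii's first-exit estimate \cite{Kh}, used for non-explosion of G-SDEs in \cite[Theorem 4.5]{LLL}, with an exponentially shrinking barrier in place of a fixed one. The resulting tail bound is of the Ville--Kushner type \cite{V,K}. Our contribution is to reduce the main theorem to this single step, and to derive the other five theorems of \cite{FF} from the same inequality. This shows that the hypotheses on $g^2V_x^2$ in \cite[Theorems 3.5--3.7]{FF} can be deleted. For \cite[Theorems 3.4 and 3.8]{FF} we keep the assumption that $X$ does not vanish. For the latter we also require $V>0$ away from zero, which is used tacitly there and cannot be omitted.

Section 2 fixes the framework and proves an inequality for continuous functions. Section 3 contains the main theorem, the other criteria and an example. Section 4 concludes.

\section{Preliminaries}

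Let $\Omega$ be the space of continuous real paths on $\R_+$ starting at $0$, and let $B$ be the coordinate process. Fix $0<\ls\le\us<\infty$ and put
\[
G(\alpha)=\tfrac12(\us^2\alpha^+-\ls^2\alpha^-)=\max_{\ls^2\le v\le\us^2}\tfrac12v\alpha .
\]
The G-expectation $\hat{\mathbb E}$ and the spaces $L^p_G$ and $M^p_G(0,T)$ are those of \cite{P}. We use the following standard description of the model, from \cite{DHP,P,STZ}.

\begin{proposition}\label{model}
Let $\cP$ be the weak closure of the laws of $\int_0^\cdot\sigma_s\,dW_s$, where $W$ is a standard Brownian motion and $\sigma$ is progressively measurable with values in $[\ls,\us]$. Then $\hat{\mathbb E}=\sup_{P\in\cP}E_P$ on $L^1_G$. Under each $P\in\cP$, the process $B$ is a continuous martingale with $d\langle B\rangle_t=v_t\,dt$ and $\ls^2\le v_t\le\us^2$, and the G-It\^o integral of a process in $M_G^2(0,T)$ agrees a.s.\ with its It\^o integral.
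\end{proposition}

The capacity is $\hat C(A)=\sup_{P\in\cP}P(A)$. A property holds q.s.\ if it holds $P$-a.s.\ for every $P\in\cP$.

Under a fixed $P$, with the augmented filtration of $B$, we need two facts of stochastic calculus \cite[Chapter IV]{RY}. One is It\^o's formula. The other belongs to the construction of the integral: for progressively measurable $k$ and a bounded stopping time $S\ge t_0$,
\begin{equation}\label{mean}
E_P\int_{t_0}^Sk_s^2\,ds<\infty\quad\Longrightarrow\quad E_P\int_{t_0}^Sk_s\,dB_s=0 .
\end{equation}

The next lemma involves no probability. It is the observation behind Ville's inequality \cite{V}; see \cite{ABPST} for this pathwise view of maximal inequalities. We set $\inf\emptyset=\infty$.

\begin{lemma}\label{path}
Let $Y,N$ be continuous functions on $[t_0,\infty)$ with $N(t_0)=0$ and $0\le Y(t)\le Y(t_0)+N(t)$. Let $R>0$ and $\tau=\inf\{t\ge t_0:Y(t)\ge R\}$. Then for every $T\in[t_0,\infty)$,
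\begin{equation}\label{pathwise}
R\,\mathbf 1_{\{\tau\le T\}}\le \big(R\wedge Y(t_0)\big)+N(\tau\wedge T).
\end{equation}
\end{lemma}

\begin{proof}
If $Y(t_0)\ge R$, then $\tau=t_0$ and both sides equal $R$. Otherwise the right side is at least $Y(\tau\wedge T)$, which is nonnegative and equals $R$ when $\tau\le T$.
\end{proof}

\section{Quasi sure exponential stability for G-SDEs}

Let $t_0\ge0$ and $x_0\in L^2_G(\Omega_{t_0})$, and let $X$ be the continuous solution of
\begin{equation}\label{sde}
dX(t)=f(X(t),t)\,dt+g(X(t),t)\,dB_t,\qquad t\ge t_0,\qquad X(t_0)=x_0 .
\end{equation}
Throughout, $f$ and $g$ are Lipschitz in $x$ with a constant $K$, and $f(x,\cdot),g(x,\cdot)\in M_G^2(0,T)$ for all $x$ and all finite $T$. These conditions follow from those of \cite{FF}. The coefficients may be random, and hypotheses involving them are understood to hold outside a set of capacity zero.

\begin{definition}
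The solution is \emph{quasi surely exponentially stable} if $\limsup_{t\to\infty}t^{-1}\log|X(t)|$ is q.s.\ bounded above by a negative constant. Here $\log0=-\infty$.
\end{definition}

For $V\in C^{2,1}=C^{2,1}(\R\times\R_+;\R)$ write
\[
LV=V_t+fV_x+g^2G(V_{xx}),\quad
\underline LV=V_t+fV_x-g^2G(-V_{xx}),\quad
HV=g^2V_x^2 .
\]
Put $U(t)=V(X(t),t)$. Under each $P\in\cP$, It\^o's formula reads
\begin{equation}\label{ito}
dU=b\,dt+h\,dB,\qquad b=V_t+fV_x+\tfrac12vg^2V_{xx},\qquad h=gV_x,
\end{equation}
with all functions evaluated at $(X(t),t)$. We have $h^2=HV$, and $\underline LV\le b\le LV$ by the definition of $G$.

The main theorem follows. Conclusion \eqref{rate} is that of \cite[Theorem 3.3]{FF}.

\begin{theorem}\label{main}
Let $V\in C^{2,1}$ and $p,\lambda>0$ satisfy
\begin{equation}\label{hyp}
|x|^p\le V(x,t),\qquad LV(x,t)\le-\lambda V(x,t)\qquad(x\ne0,\ t\ge t_0).
\end{equation}
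Then $\xi=\sup_{t\ge t_0}e^{\lambda(t-t_0)}|X(t)|^p$ is finite q.s., and hence
\begin{equation}\label{rate}
\limsup_{t\to\infty}\frac1t\log|X(t)|\le-\frac\lambda p\quad\text{q.s.}
\end{equation}
Moreover, for all $P\in\cP$ and $R>0$,
\begin{equation}\label{tail}
P(\xi>R)\le E_P\Big[1\wedge\frac{V(x_0,t_0)}R\Big].
\end{equation}
\end{theorem}

\begin{proof}
By continuity, \eqref{hyp} also holds at $x=0$. Fix $P\in\cP$ and let $Y(t)=e^{\lambda(t-t_0)}U(t)$. Its drift is $e^{\lambda(t-t_0)}(\lambda U+b)\le0$, so
\[
0\le e^{\lambda(t-t_0)}|X(t)|^p\le Y(t)\le Y(t_0)+N(t),\qquad N(t)=\int_{t_0}^te^{\lambda(s-t_0)}h_s\,dB_s .
\]
Fix $R>0$ and $T\ge t_0$, and let $\tau$ be the first time that $Y\ge R$. For $t_0\le s<\tau\wedge T$ we have $|X(s)|^p<R$, so the integrand of $N$ is bounded in modulus by a constant times $1+|g(0,s)|$. Thus $E_PN(\tau\wedge T)=0$ by \eqref{mean}, and the expectation of \eqref{pathwise} gives
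\[
P(\tau\le T)\le E_P\Big[1\wedge\frac{V(x_0,t_0)}R\Big].
\]
Since $\xi>R$ implies $\tau<\infty$, letting $T\to\infty$ proves \eqref{tail}. Letting $R\to\infty$ gives $P(\xi=\infty)=0$ by bounded convergence. Finally, $|X(t)|^p\le\xi e^{-\lambda(t-t_0)}$ yields \eqref{rate}.
\end{proof}

\begin{remark}
The proof in \cite{FF} expands $\log U$, which requires $U>0$. It then applies the exponential martingale inequality on each interval $[t_0,n]$, joins the estimates by Borel--Cantelli, and removes an error $2\log n$.

The supermartingale route, whether through \cite{PZLM} or through \cite{K} applied under each $P$, starts from the same process $Y$ as we do. Written out, it has three further steps. It localizes $N$. It removes the localization by the conditional Fatou lemma to get a supermartingale, truncating $V(x_0,t_0)$ if this is not integrable. It then invokes the convergence theorem or the maximal inequality for continuous-time supermartingales. The proof above replaces all three by Lemma \ref{path}, because the level to be estimated already supplies the integrability.
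\end{remark}

The proof of the main theorem is now complete, and the rest of the section treats the other criteria of \cite{FF}. For these we let the rate $-\lambda$ be a process. The result is an elementary form of the stochastic Gronwall lemma; more general versions are in \cite{S,Ge}.

\begin{proposition}\label{gron}
Fix $P\in\cP$. Let $Z\ge0$ be continuous and adapted, with $dZ=a\,dt+k\,dB$ and $a\le cZ$. Here $a,c,k$ are progressively measurable and $|a|+|c|+k^2$ has locally integrable paths. Then
\[
\sup_{t\ge t_0}Z(t)\exp\Big(-\int_{t_0}^tc_s\,ds\Big)<\infty\quad P\text{-a.s.}
\]
\end{proposition}

\begin{proof}
Let $D(t)=\exp(-\int_{t_0}^tc\,ds)$, $Y=DZ$ and $N(t)=\int_{t_0}^tDk\,dB$. The drift of $Y$ is $D(a-cZ)\le0$, so Lemma \ref{path} applies to almost every path. Let $T_n$ be the time at which $\int_{t_0}^t(1+D^2k^2)\,ds$ reaches $n$. Then $T_n\le t_0+n$ and $T_n\uparrow\infty$, and $E_PN(\tau\wedge T_n)=0$ by \eqref{mean}. Taking $T=T_n$ in \eqref{pathwise} gives $P(\tau\le T_n)\le E_P[1\wedge(Z(t_0)/R)]$. Let $n\to\infty$ and then $R\to\infty$.
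\end{proof}

The next result is \cite[Theorem 3.4]{FF}. Its proof uses small powers of the Lyapunov function, a device familiar from \cite{Kh}.

\begin{theorem}\label{noise}
Suppose that q.s.\ $X(t)\ne0$ for all $t\ge t_0$. Let $p,\kappa>0$, $\rho\ge0$ and $\lambda<\ls^2\rho/2$. Let $\varphi\ge0$ be predictable, with $\liminf_{t\to\infty}t^{-1}\int_{t_0}^t\varphi\,ds\ge\kappa$ q.s. If $V\in C^{2,1}$ satisfies
\[
|x|^p\le V,\qquad LV\le\lambda\varphi V,\qquad HV\ge\rho\varphi V^2\qquad(x\ne0,\ t\ge t_0),
\]
then
\[
\limsup_{t\to\infty}\frac1t\log|X(t)|\le-\frac\kappa p\Big(\frac{\ls^2\rho}2-\lambda\Big)\quad\text{q.s.}
\]
\end{theorem}

\begin{proof}
Fix $P\in\cP$. Since $U>0$, It\^o's formula gives, for any real $\theta$,
\[
d(U^\theta)=\theta m_\theta U^\theta\,dt+\theta U^{\theta-1}h\,dB,\qquad
m_\theta=\frac bU-\frac{1-\theta}2\,\frac{vh^2}{U^2}.
\]
Apply Proposition \ref{gron} with $Z=U^\theta$ and $c=\theta m_\theta$, and take logarithms:
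\begin{equation}\label{power}
\sup_{t\ge t_0}\ \theta\Big(\log U(t)-\int_{t_0}^tm_\theta\,ds\Big)<\infty\quad P\text{-a.s.}
\end{equation}
Choose $\theta\in(0,1)$ so small that $\mu=(1-\theta)\ls^2\rho/2-\lambda>0$. The hypotheses give $m_\theta\le-\mu\varphi$. Hence, for a finite random $C$,
\[
p\log|X(t)|\le\log U(t)\le C-\mu\int_{t_0}^t\varphi\,ds .
\]
Divide by $pt$, let $t\to\infty$, and let $\theta\downarrow0$ along a sequence.
\end{proof}

Three criteria of \cite{FF} allow an error term in the bound on $LV$. The following statement contains them all. It has no hypothesis on $HV$, and $X$ may vanish.

\begin{theorem}\label{pert}
Let $p,\lambda>0$, $q\ge0$ and $0\le\beta<1$. Let $\varphi_1,\varphi_2\ge0$ be predictable, and suppose that q.s.
\[
\limsup_{t\to\infty}\frac1t\log\int_{t_0}^t\varphi_1\,ds\le q,\qquad
\limsup_{t\to\infty}\frac1t\log\int_{t_0}^t\varphi_2\,ds\le(1-\beta)q .
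\]
If $V\in C^{2,1}$ satisfies
\[
e^{\lambda t}|x|^p\le V,\qquad LV\le\varphi_1+\varphi_2V^\beta\qquad(x\in\R,\ t\ge t_0),
\]
then
\[
\limsup_{t\to\infty}\frac1t\log|X(t)|\le-\frac{\lambda-q}p\quad\text{q.s.}
\]
\end{theorem}

\begin{proof}
Fix $P\in\cP$ and $r>r'>q$. Put $\psi(t)=e^{-rt}\varphi_1(t)+e^{-(1-\beta)rt}\varphi_2(t)$. Almost surely, for all large integers $j$,
\[
\int_j^{j+1}\psi\,ds\le e^{r'(j+1)-rj}+e^{(1-\beta)(r'(j+1)-rj)},
\]
so $\int_{t_0}^\infty\psi\,ds<\infty$. Let $Z(t)=e^{rt}+U(t)$. Since $Z\ge e^{rt}$ and $Z\ge U\ge0$, its drift satisfies
\[
re^{rt}+b\le rZ+\varphi_1+\varphi_2Z^\beta\le(r+\psi)Z .
\]
By Proposition \ref{gron}, $e^{-rt}Z(t)$ is a.s.\ bounded. Therefore so is $e^{(\lambda-r)t}|X(t)|^p$. Take logarithms, divide by $pt$, and let $t\to\infty$. Then let $r\downarrow q$ along a sequence.
\end{proof}

\begin{remark}
To obtain \cite[Theorem 3.7]{FF}, discard the nonnegative multiple of $HV$ from the left side of its condition (ii). To obtain \cite[Theorem 3.6]{FF}, do the same and use Theorem \ref{pert} with $q=0$ and $\varphi_1=\varphi_2=\varphi$.

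The first two conditions of \cite[Theorem 3.5]{FF} are $|x|^p\le V$ and $LV\le-\lambda V+\nu(t)e^{-\lambda t}$, where $\nu$ is a polynomial with positive coefficients. They give $L(e^{\lambda t}V)\le\nu$. So Theorem \ref{pert} applies to $e^{\lambda t}V$ with $q=0$, $\varphi_1=\nu$ and $\varphi_2=0$, and gives the stated bound $-\lambda/p$. Conditions (iii) and (iv) of that theorem are not needed.
\end{remark}

Negative powers give the instability criterion \cite[Theorem 3.8]{FF}.

\begin{theorem}\label{unst}
Let $X,p,\kappa,\rho,\varphi$ be as in Theorem \ref{noise}, and let $\lambda>\us^2\rho/2$. If $V\in C^{2,1}$ satisfies
\[
0<V\le|x|^p,\qquad\underline LV\ge\lambda\varphi V,\qquad HV\le\rho\varphi V^2\qquad(x\ne0,\ t\ge t_0),
\]
then
\[
\liminf_{t\to\infty}\frac1t\log|X(t)|\ge\frac\kappa p\Big(\lambda-\frac{\us^2\rho}2\Big)\quad\text{q.s.}
\]
\end{theorem}

\begin{proof}
Fix $P\in\cP$. The derivation of \eqref{power} used only $U>0$. Choose $\theta<0$ so close to $0$ that $\mu=\lambda-(1-\theta)\us^2\rho/2>0$. Now $m_\theta\ge\mu\varphi$, so for a finite random $C$,
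\[
p\log|X(t)|\ge\log U(t)\ge-C+\mu\int_{t_0}^t\varphi\,ds .
\]
Divide by $pt$, let $t\to\infty$, and let $\theta\uparrow0$ along a sequence.
\end{proof}

The condition $V>0$ is not printed in \cite[Theorem 3.8]{FF}, although the proof there takes $\log V$. It cannot be omitted: $V\equiv0$ satisfies the remaining inequalities for every equation, including $dX=-X\,dt$.

We end by showing that \eqref{tail} is attained for the linear equation of \cite[Example 3.9]{FF}.

\begin{example}
Let $dX=-\alpha X\,dt+\gamma X\,dB$, with $t_0=0$, $x_0=1$, $\gamma\ne0$ and $\lambda=2\alpha-\gamma^2\us^2>0$. For $V=x^2$ we have $LV=-\lambda V$. Theorem \ref{main} with $p=2$ gives $\hat C(\xi>R)\le1/R$ for $R\ge1$.

Let $\bar P\in\cP$ be the measure under which $W=B/\us$ is a standard Brownian motion. Under $\bar P$,
\[
e^{\lambda t}X(t)^2=\exp\big(\delta W_t-\tfrac12\delta^2t\big),\qquad\delta=2\gamma\us .
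\]
By the classical formula for Brownian motion with negative drift, the supremum of the exponent over $t\ge0$ is exponentially distributed with mean $1$. Hence
\[
\hat C(\xi>R)=1/R\qquad(R\ge1).
\]
In particular, $\xi$ cannot in general be replaced by a deterministic constant.
\end{example}

\section{Conclusion}

For the scalar Lipschitz G-SDE \eqref{sde}, the conditions $|x|^p\le V$ and $LV\le-\lambda V$ give quasi sure exponential stability through a single first-passage estimate. Its only probabilistic tools are It\^o's formula and the zero mean of a square integrable stochastic integral. The same estimate, applied to $V^\theta$ with $\theta>0$, to $e^{rt}+V$, and to $V^\theta$ with $\theta<0$, gives the other stability criteria of \cite{FF} and, for positive $V$, its instability criterion.

\begin{thebibliography}{99}

\bibitem{ABPST} Acciaio, B., Beiglb\"ock, M., Penkner, F., Schachermayer, W. and Temme, J. (2013). A trajectorial interpretation of Doob's martingale inequalities, Ann. Appl. Probab. 23, 1494--1505.

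\bibitem{DHP} Denis, L., Hu, M. and Peng, S. (2011). Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths, Potential Anal. 34, 139--161.

\bibitem{FF} Fei, W. and Fei, C. (2013). On exponential stability for stochastic differential equations disturbed by G-Brownian motion, arXiv:1311.7311.

\bibitem{G} Gao, F. (2009). Pathwise properties and homeomorphic flows for stochastic differential equations driven by G-Brownian motion, Stochastic Process. Appl. 119, 3356--3382.

\bibitem{Ge} Geiss, S. (2021). Sharp convex generalizations of stochastic Gronwall inequalities, arXiv:2112.05047.

\bibitem{Kh} Khasminskii, R. (2012). Stochastic Stability of Differential Equations, 2nd ed., Springer.

\bibitem{K} Kushner, H.J. (1967). Stochastic Stability and Control, Academic Press.

\bibitem{LLL} Li, X., Lin, X. and Lin, Y. (2014). Lyapunov-type conditions and stochastic differential equations driven by G-Brownian motion, arXiv:1412.6169.

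\bibitem{M} Mao, X. (1994). Exponential Stability of Stochastic Differential Equations, Marcel Dekker.

\bibitem{P} Peng, S. (2010). Nonlinear expectations and stochastic calculus under uncertainty, arXiv:1002.4546.

\bibitem{PZLM} Peng, X., Zhou, S., Lin, W. and Mao, X. (2023). Invariance principles for G-Brownian-motion-driven stochastic differential equations and their applications to G-stochastic control, arXiv:2309.08366.

\bibitem{RY} Revuz, D. and Yor, M. (1999). Continuous Martingales and Brownian Motion, 3rd ed., Springer.

\bibitem{S} Scheutzow, M. (2013). A stochastic Gronwall lemma, arXiv:1304.5424.

\bibitem{STZ} Soner, H.M., Touzi, N. and Zhang, J. (2011). Martingale representation theorem for the G-expectation, Stochastic Process. Appl. 121, 265--287.

\bibitem{V} Ville, J. (1939). \'Etude critique de la notion de collectif, Gauthier-Villars.

\end{thebibliography}

\end{document}
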